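# Model Derivatives on Real Samples: Exponential Bias and a Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based ReParameterization (RP) policy gradient methods differentiate a learned model either along its own predictions (RP-DP) or along real trajectories (RP-DR). Zhang, Liu, Wang and Zhao (2023) bound the bias of both by one expression, in which Lipschitz constants are raised to powers of the unroll length $h$. We determine the optimal exponential rate for bounded dynamics with Gaussian noise. Here the true gradient is bounded, and the bias that model error causes in RP-DP is uniformly small. We show that the bias of RP-DR can nevertheless grow exponentially. Let $\Lambda$ be the closed-loop Lipschitz bound and let the closed loop be at most $k$-to-one. The worst-case growth factor per step, before discounting, is exactly $1$ for scalar states, $\min\{k,\Lambda\}$ in the plane, and $\Lambda$ in dimension three or more, even for invertible dynamics. The growth persists when the dynamics, model and policy are all $1$-Lipschitz. In our example, with an exact critic and the same arbitrarily accurate model, RP-DP converges to the best policy in the class and RP-DR converges to the worst.

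## 1 Introduction

A model-based RP policy gradient method backpropagates rewards through a learned model for $h$ steps and uses a critic for the remaining return. The Jacobians of the model can be evaluated at two kinds of states. RP-DP uses states that the model predicts (Clavera et al., 2020). RP-DR uses states that the environment produced (Abbeel et al., 2006; Heess et al., 2015). The second choice avoids compounding prediction errors, and it has recently performed well in robotics (Amigo et al., 2025).

Zhang et al. (2023) analyze the two estimators together. Their bias bound is the same for both, and it multiplies the model error by Lipschitz constants raised to powers linear in $h$. They propose spectral normalization to keep these constants at most $1$.

An unstable deterministic system shows that some exponential factor is needed, but there the true gradient explodes as well. The more relevant case is a noisy chaotic system. Its sampled gradients are large, while their mean is moderate because of cancellation (Parmas et al., 2018; Metz et al., 2021). We ask whether this cancellation survives a small model error.

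For RP-DP it does, by a standard likelihood ratio argument. For RP-DR we show that the answer depends on the state dimension: (1) the cancellation survives for scalar states and for invertible planar systems, however chaotic they are, and (2) from dimension three on it can fail at every rate below the trivial Lipschitz rate, even for invertible systems. We also find the exact rate for non-invertible planar systems. The failure needs no adversarial model. It already occurs when a well-specified model is fitted by least squares.

The explanation is that the mean of exact backpropagation sends gradient fields to gradient fields, and noise keeps these bounded. RP-DR combines the Jacobian of one map with the trajectory of another, which creates a small curl. The true dynamics then transport this curl as a conducting fluid transports a magnetic field. Exponential growth of such a field is called dynamo action. Our upper and lower bounds adapt two classical ideas from that subject, the planar antidynamo theorem and the stretch-twist-fold mechanism.

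## 2 Background

**Reinforcement Learning.** States lie in $\mathbb R^d$ and actions in $\mathbb R^{d_a}$. A trajectory starts at $s_0\sim\zeta$ and follows
$$
a_i=\pi_\theta(s_i,\varsigma_i),\qquad s_{i+1}=f(s_i,a_i)+\sigma\xi_i,
$$
where $\sigma>0$, and the $\varsigma_i$ and $\xi_i\sim\mathcal N(0,I_d)$ form independent i.i.d. sequences. The objective is $J(\theta)=\mathbb E\sum_{i\ge0}\gamma^ir(s_i,a_i)$ with $\gamma\in(0,1)$. We write $V$ and $Q$ for the unnormalized value functions of $\pi_\theta$, and $H=1/(1-\gamma)$. Norms are Euclidean norms or the induced operator norms.

**Assumption 2.1 (Bounded Lipschitz MDP).** The functions $f$ and $r$ are smooth, with $\|f\|\le R$, $\|Df\|\le L_f$, $|r|\le r_{\rm m}$ and $\|\nabla r\|\le L_r$. Derivatives are taken jointly in $(s,a)$.

**Assumption 2.2 (Lipschitz Policy with Bounded Score).** The policy is smooth in $(\theta,s)$, with $\|D_s\pi_\theta\|\le L_\pi$ and $\|D_\theta\pi_\theta\|\le L_\theta$. It has a positive density that is continuously differentiable in $\theta$, with $\|\nabla_\theta\log\pi_\theta(a\,|\,s)\|\le B_\theta$.

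An *instance* is an MDP and a policy class satisfying both assumptions. Enlarging the constants if necessary, we take $L_f\ge1$ and $R\ge\sigma$.

**Closed Loop.** Let $F_\varsigma(s)=f(s,\pi_\theta(s,\varsigma))$. Then
$$
\|DF_\varsigma\|\le\Lambda:=L_f\sqrt{1+L_\pi^2}.
$$
The closed loop has *multiplicity at most $k$* if, for every $\varsigma$, Lebesgue-almost every point has at most $k$ preimages under $F_\varsigma$. Invertible closed loops have $k=1$, and $k=\infty$ is no restriction.

**Gaussian Smoothing.** For a bounded scalar or vector function $u$, let $Gu(s)=\mathbb E\,u(s+\sigma\xi)$. Differentiating the Gaussian density gives
$$
\|DGu\|_\infty\le\|u\|_\infty/\sigma,\qquad \|D^2Gu\|_\infty=O(\|u\|_\infty/\sigma^2).\tag{2.1}
$$
Since $Q=r+\gamma(GV)\circ f$, we have $\|\nabla Q\|\le L_Q:=L_r+L_fr_{\rm m}H/\sigma$.

## 3 Model-Based RP Gradient Estimation

The learned transition is $\hat f(s,a)+\sigma\xi$, where $\hat f=f+e$. The error $e$ belongs to the space $C^1_b$ of bounded functions with bounded continuous derivative. Its size is
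$$
\epsilon=\|e\|_{C^1}=\max\{\|e\|_\infty,\|De\|_\infty\}.
$$
To isolate the effect of the model, we always use the exact critic $Q$, held fixed during differentiation.

Let $r_n=r$ for $n<h$ and $r_h=Q$. Given a trajectory, set $\dot s_0=0$ and
$$
\dot a_i=D_s\pi_\theta\,\dot s_i+D_\theta\pi_\theta,\qquad
\dot s_{i+1}=D_s\hat f\,\dot s_i+D_a\hat f\,\dot a_i,\tag{3.1}
$$
with all Jacobians evaluated at step $i$. The sampled gradient is
$$
\sum_{n=0}^h\gamma^n\bigl(\dot s_n^\top\nabla_sr_n(s_n,a_n)+\dot a_n^\top\nabla_ar_n(s_n,a_n)\bigr).\tag{3.2}
$$

**Derivatives on Predictions.** The estimator $\hat\nabla^{\rm DP}_h$ averages (3.2) over $N$ independent trajectories of the model.

**Derivatives on Real Samples.** The estimator $\hat\nabla^{\rm DR}_h$ averages (3.2) over $N$ independent on-policy trajectories of the environment. This is the same as inferring the noise from real transitions and differentiating the model with that noise held fixed.

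**Model Bias.** When $e=0$, the two estimators have the same mean,
$$
m_h(\theta)=\sum_{i=0}^h\gamma^i\,\mathbb E\bigl[\nabla_\theta\log\pi_\theta(a_i\,|\,s_i)\,Q(s_i,a_i)\bigr],\tag{3.3}
$$
as shown in §B.1. The policy gradient theorem gives $m_\infty=\nabla J$. Hence $\|m_h\|\le B_\theta r_{\rm m}H^2$ and $\|m_h-\nabla J\|\le\gamma^{h+1}B_\theta r_{\rm m}H^2$. We study the bias caused by the model,
$$
\Delta_h^{\rm DP}=\mathbb E\hat\nabla^{\rm DP}_h-m_h,\qquad
\Delta_h^{\rm DR}=\mathbb E\hat\nabla^{\rm DR}_h-m_h.
$$
Neither quantity depends on $N$.

## 4 Main Results

We first give upper bounds, then a lower bound and its consequences, and finally the optimal rate. The proofs are in §B. The first bound is standard in kind and serves as our baseline.

**Proposition 4.1 (Bias of RP-DP).** For every instance and every $h$,
$$
\|\Delta_h^{\rm DP}\|\le\sqrt2\,B_\theta r_{\rm m}H^{5/2}\,\epsilon/\sigma.
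$$

No Lipschitz constant appears here. The argument does not apply to RP-DR, whose mean need not be the gradient of any model's return.

**Proposition 4.2 (Bias of RP-DR).** Let $\epsilon\le1$.

(a) For every instance,
$$
\|\Delta_h^{\rm DR}\|\le L_\theta L_Q\Lambda\,\epsilon\sum_{n=1}^hn^2\bigl(\gamma(1+\epsilon)\Lambda\bigr)^n.
$$

(b) Suppose that $d=2$ and the multiplicity is at most $k<\infty$. With $K=\Lambda^2(R/\sigma)^4$ and $\tau=\sqrt{\Lambda K\epsilon}$,
$$
\|\Delta_h^{\rm DR}\|\le3L_\theta L_Q\Lambda^3K^2\,\epsilon\sum_{n=1}^hn^4\bigl(\gamma k\exp(\tau)\bigr)^n.
$$
If $d=1$, the same bound holds with $k=1$, whatever the multiplicity.

For scalar or invertible planar systems, the sum in (b) is $O(H^5)$ once $\tau\le1/(2H)$. Thus a polynomially small model error gives a bias of order $\epsilon$ uniformly in $h$, with a constant that is polynomial in $\Lambda$. Our main result shows that one more dimension destroys this conclusion.

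**Proposition 4.3 (Exponential Bias).** Let $d\ge3$, $L_f\ge1$, $L_\pi>0$ and $1/\gamma<\lambda<\Lambda$. There is an instance with a scalar action, a parameter $\theta\in[-1,1]$ and $\sup\|Df\|<L_f$, in which every $F_\varsigma$ is a diffeomorphism onto its image. For this instance there are constants $c,C,\epsilon_0>0$ and $q\in(0,1)$ such that the following hold for every $\theta$.

(a) We have $c\le J'(\theta)\le C$, and $c\le m_h(\theta)\le C$ for all $h$.

(b) There is a linear functional $\ell_\theta$ on $C^1_b$, of norm at most $C$, with this property. For every error $e$ of size $\epsilon\le\epsilon_0$ there is $\lambda_e\ge\lambda$ such that, for all $h\ge1$,
$$
\bigl|(\gamma\lambda_e)^{-h}\Delta_h^{\rm DR}-\ell_\theta(e)\bigr|\le C(\epsilon^2+\epsilon q^h).\tag{4.1}
$$

(c) Let $f^{(1)}$ be the first coordinate of $f$ and $e_*=(0,f^{(1)},0,\dots,0)$. Then $\ell_\theta(e_*)\le-c$.

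The instance is fixed before $h$ and $e$ are chosen. Every sufficiently small error in a given direction outside the hyperplane $\ker\ell_\theta$ causes exponential bias. The proposition also holds when rollouts start from any mixture of $\zeta$ and the discounted state visitation, as in Zhang et al. (2023).

**Remark 4.4 (Spectral Normalization).** Take $L_f=L_\pi=1$. For small $\epsilon$ the model is then $1$-Lipschitz too. If $\gamma>1/\sqrt2$, the bias still grows by a factor arbitrarily close to $\sqrt2\gamma$ per step. The gradient bias proposition of Zhang et al. (2023) gives a bound polynomial in $h$ in this case, so it fails for RP-DR as stated. Its proof bounds the closed-loop Jacobian using $\max\{1,L_\pi\}$ where $\sqrt{1+L_\pi^2}$ is needed. It also invokes a lemma requiring $\gamma L_f(1+L_\pi)<1$, a condition that would exclude our example.

The bias changes where the algorithm converges.

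**Corollary 4.5 (Convergence to the Worst Policy).** In the instance of Proposition 4.3, let $\hat f=f+\alpha e_*$ with $\alpha>0$ sufficiently small. Let
$$
h\ge\frac{\log(1/\alpha)}{\log(\gamma\lambda)}+C',
$$
where $C'$ depends only on the instance. Run projected gradient ascent on $[-1,1]$ with fresh samples, the exact critic, any batch size, and positive step sizes satisfying $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. From every initialization, RP-DP converges almost surely to the maximizer of $J$, and RP-DR converges almost surely to its minimizer.

**Remark 4.6 (Variance).** Both estimators may have large variance here, but it does not hide the bias. Each sampled gradient is $O((\gamma\Lambda)^h)$. At the smallest $h$ allowed above, Chebyshev's inequality shows that a batch of size $O(\alpha^{-2\log(\gamma\Lambda)/\log(\gamma\lambda)})$ gives the two estimates opposite signs with probability $0.99$. This size is close to $\alpha^{-2}$ when $\lambda$ is close to $\Lambda$.

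Ordinary estimation error has the same effect as the error $\alpha e_*$.

**Corollary 4.7 (Least-Squares Models).** In the same instance, fix $\theta$. Fit $\hat f=Wf$, with $W\in\mathbb R^{d\times d}$, by least squares on $n$ i.i.d. transitions for which $\mathbb E[ff^\top]$ is nonsingular. Consider the biases conditional on the training data. Then $\sup_h|\Delta_h^{\rm DP}|=O_{\mathbb P}(n^{-1/2})$. If $n\to\infty$ and $h=h_n$ satisfies $n=o((\gamma\lambda)^{2h})$, then $|\Delta_h^{\rm DR}|\to\infty$ in probability, and the mean RP-DR gradient has the wrong sign with probability tending to $1/2$.

To state the optimal rate, define for an instance and a parameter $\theta$
$$
\Gamma=\lim_{\epsilon\downarrow0}\ \sup_{\|e\|_{C^1}\le\epsilon}\ \limsup_{h\to\infty}\bigl(1+\|\Delta_h^{\rm DR}\|\bigr)^{1/h}.
$$
The corresponding quantity for RP-DP always equals $1$.

**Proposition 4.8 (Optimal Growth Rate).** Fix $\gamma$, $L_f\ge1$, $L_\pi>0$, $d$ and $k\in\{1,2,\dots,\infty\}$. Over all instances with these constants and multiplicity at most $k$,
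$$
\sup\Gamma=
\begin{cases}
1,&d=1,\\
\max\{1,\gamma\min\{k,\Lambda\}\},&d=2,\\
\max\{1,\gamma\Lambda\},&d\ge3.
\end{cases}
$$

## 5 Related Work

**Bias of Model-Based Policy Gradients.** The closest works are Zhang et al. (2023) and Westenbroek et al. (2023). The latter evaluate approximate Jacobians along real trajectories of a deterministic system and show how closed-loop instability amplifies their errors. Ma et al. (2024) give tight exponential bounds on gradient norms through deterministic world models. Zhang and Zou (2026) give a worst-case exponential bound on the amplification of critic error. These results concern the size of Jacobian products along trajectories. Our lower bound concerns their mean, in a system where the true gradient and the RP-DP bias stay bounded. To our knowledge, neither this separation nor the dependence on dimension was known. Proposition 4.1 uses the likelihood ratio reasoning of D'Oro et al. (2020) and Abachi et al. (2020), and we claim no novelty for it.

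**Kinematic Dynamos.** The absence of dynamo action in planar flows goes back to Zeldovich (1957), and stretch-twist-fold to Vainshtein and Zeldovich (1972). Finn and Ott (1988) studied map models in which the orientation of folded pieces governs cancellation; see also Childress and Gilbert (1995). Ovchinnikov and Enßlin (2016) describe the dynamo operator as a noise-averaged pullback on differential forms, which is the viewpoint of §A. Rigorous fast dynamos on the three-torus were recently constructed by Coti Zelati et al. (2026). That problem concerns incompressible flows with vanishing diffusion. Our maps are dissipative and our noise is fixed, so we make no claim about it. What we need in addition to field growth is a sharp rate, and a proof that a model error excites the growing mode and that the policy gradient detects it.

## 6 Construction of the Hard Instances

### 6.1 A Planar System That Remembers a Sign

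Fix $1<\lambda_1<\Lambda$ and $\rho\in(0,1)$. Let $\chi:\mathbb R\to[-1,1]$ be smooth with bounded derivative, and let $T$ be a bounded function with $T'=\lambda_1\chi$. For $s=(x,y)$ and a scalar action $a$, put
$$
w=\frac{x+L_\pi a}{1+L_\pi^2},\qquad g(y)=\rho b\tanh(y/b),
$$
and define
$$
\begin{aligned}
f(s,a)&=\bigl(T(w),\ \chi(w)g(y)\bigr),\\
\pi_\theta(s,\varsigma)&=L_\pi x+\frac{1+L_\pi^2}{L_\pi}(\theta+\varsigma),\\
r(s,a)&=\exp(-y^2/2)+\tanh(w-x).
\end{aligned}\tag{6.1}
$$
Under this policy, $w=x+\theta+\varsigma$. The gradients of $w$ and $y$ in $(s,a)$ are orthogonal, and $\|\nabla w\|=L_f/\Lambda$. Therefore
$$
\|Df\|\le\max\{\lambda_1L_f/\Lambda,\ \rho\}+b\|\chi'\|_\infty.
$$
Given $\chi$, we choose $b>0$ so that the right side is less than $L_f$.

We will take $\chi=\pm1$ most of the time. At each step a perturbation of $x$ is then multiplied by $\pm\lambda_1$, and the random signs cancel on average. The coordinate $y$ receives the same signs, so it records their product. The error $e_*=(0,T(w))$ makes the model report that a perturbation of $x$ moves $y$. The reward derivative is odd in $y$ and removes the accumulated sign. This leaves a mean growing roughly like $(\rho\lambda_1)^n$.

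### 6.2 An Invertible Version

Take $\chi$ odd and $1$-periodic, with $|\chi|=1$ on a fraction at least $p$ of each period. Any $p<1$ is possible. The function $T(w)=\lambda_1\int_0^w\chi$ is periodic.

Let $\varsigma$ be the sum of a standard logistic variable and an independent uniform variable on $[0,1]$. Then $w\bmod1$ is uniform whatever $x$ and $\theta$ are. The first two derivatives of the logistic density are bounded in absolute value by the density itself. Convolution preserves this property, so the score is bounded and Lipschitz.

For $s=(x,y,z)$ and $\delta\ge0$, keep the policy and reward of (6.1) and set
$$
f_\delta=\bigl(T(w)+\delta g(y)-\delta\chi(w)g(z),\ \ \chi(w)g(y)+\delta g(z),\ \ \delta\tanh w\bigr).\tag{6.2}
$$
If $d>3$, send each further coordinate $z_j$ to $\delta\tanh z_j$. The initial state is $(0,1,0,\dots,0)$.

For $\delta>0$, the third output determines $w$, and hence $x$ when $\varsigma$ is fixed. Given $w$, the first two outputs are a linear function of $(g(y),g(z))$ with determinant $\delta^2+\delta\chi(w)^2>0$. Since $g'>0$, each $F_\varsigma$ is injective with nonsingular Jacobian. Moreover $\|f_\delta-f_0\|_{C^1}=O(\delta)$, so $\sup\|Df_\delta\|<L_f$ for small $\delta$.

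## 7 Conclusion & Future Work

The two model-based RP estimators have different optimal bias bounds. For bounded dynamics with Gaussian noise, the exponential factor can always be removed for RP-DP. For RP-DR it can be removed for scalar and invertible planar systems, and Proposition 4.8 gives its exact size in the other cases.

These are worst-case results. Their constants depend on $\sigma$, and the RP-DP bound degrades as $\sigma\to0$, so they do not conflict with the advantage of RP-DR observed in deterministic simulators. Our examples satisfy the Lipschitz constraints that spectral normalization enforces, but we do not claim that a particular normalized architecture represents them. It remains open how often closed loops in robotics have a growing mode, and whether removing the curl from backpropagated fields gives a practical remedy.

## References

- Abachi, R., Ghavamzadeh, M. and Farahmand, A. (2020). Policy-aware model learning for policy gradient methods. arXiv:2003.00030.
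- Abbeel, P., Quigley, M. and Ng, A. Y. (2006). Using inaccurate models in reinforcement learning. *ICML*.
- Amigo, J., Khorrambakht, R., Chane-Sane, E., Mansard, N. and Righetti, L. (2025). First order model-based RL through decoupled backpropagation. arXiv:2509.00215.
- Childress, S. and Gilbert, A. D. (1995). *Stretch, Twist, Fold: The Fast Dynamo*. Springer.
- Clavera, I., Fu, V. and Abbeel, P. (2020). Model-augmented actor-critic: Backpropagating through paths. arXiv:2005.08068.
- Coti Zelati, M., Sorella, M. and Villringer, D. (2026). A fast dynamo on the three-torus. arXiv:2603.09861.
- Deimling, K. (1985). *Nonlinear Functional Analysis*. Springer.
- D'Oro, P., Metelli, A. M., Tirinzoni, A., Papini, M. and Restelli, M. (2020). Gradient-aware model-based policy search. *AAAI*.
- Finn, J. M. and Ott, E. (1988). Chaotic flows and fast magnetic dynamos. *Physics of Fluids*, 31.
- Heess, N., Wayne, G., Silver, D., Lillicrap, T., Erez, T. and Tassa, Y. (2015). Learning continuous control policies by stochastic value gradients. *NeurIPS*.
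- Kato, T. (1976). *Perturbation Theory for Linear Operators*, 2nd ed. Springer.
- Ma, M., Ni, T., Gehring, C., D'Oro, P. and Bacon, P.-L. (2024). Do transformer world models give better policy gradients? arXiv:2402.05290.
- Metz, L., Freeman, C. D., Schoenholz, S. S. and Kachman, T. (2021). Gradients are not all you need. arXiv:2111.05803.
- Ovchinnikov, I. V. and Enßlin, T. A. (2016). Kinematic dynamo, supersymmetry breaking, and chaos. arXiv:1512.01651.
- Parmas, P., Rasmussen, C. E., Peters, J. and Doya, K. (2018). PIPPS: Flexible model-based policy search robust to the curse of chaos. *ICML*.
- Vainshtein, S. I. and Zeldovich, Ya. B. (1972). Origin of magnetic fields in astrophysics. *Soviet Physics Uspekhi*, 15.
- Westenbroek, T., Levy, J. and Fridovich-Keil, D. (2023). Enabling efficient, reliable real-world reinforcement learning with approximate physics-based models. arXiv:2307.08168.
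- Zeldovich, Ya. B. (1957). The magnetic field in the two-dimensional motion of a conducting turbulent fluid. *Soviet Physics JETP*, 4.
- Zhang, J. and Zou, J. (2026). When do pathwise policy gradients beat REINFORCE? Smoothing and support in world models and simulators. arXiv:2612.28750.
- Zhang, S., Liu, B., Wang, Z. and Zhao, T. (2023). Model-based reparameterization policy gradient methods: Theory and practical algorithms. arXiv:2310.19927.

## A Recursive Expression of the RP-DR Bias

Let $\mathcal X$ be the space of bounded continuous vector fields on $\mathbb R^d$ with the supremum norm. Put $\hat F_\varsigma(s)=\hat f(s,\pi_\theta(s,\varsigma))$, and for $\omega\in\mathcal X$ define
$$
\begin{aligned}
\mathcal L_e\omega(s)&=\mathbb E_\varsigma\bigl[D\hat F_\varsigma(s)^\top G\omega(F_\varsigma(s))\bigr],\\
S_i^e\omega&=\mathbb E\bigl[(D_a\hat f\,D_\theta\pi_\theta)^\top G\omega(F_{\varsigma_i}(s_i))\bigr].
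\end{aligned}
$$
The Jacobians in $S_i^e$ are evaluated at step $i$ of a real trajectory. Both operators are affine in $e$. Write $\mathcal L=\mathcal L_0$. Since $L_f\ge1$,
$$
\|\mathcal L\|\le\Lambda,\quad\|\mathcal L_e-\mathcal L\|\le\Lambda\epsilon,\quad\|S_i^0\|\le\Lambda L_\theta,\quad\|S_i^e-S_i^0\|\le L_\theta\epsilon.\tag{A.1}
$$

Averaging first over $\xi_n$ and then over $\varsigma_n$ in (3.1) gives
$$
\mathbb E[\dot s_{n+1}^\top\omega(s_{n+1})]=\mathbb E[\dot s_n^\top\mathcal L_e\omega(s_n)]+S_n^e\omega.
$$
Let $\bar r(s)=\mathbb E_\varsigma r(s,\pi_\theta(s,\varsigma))$. Set $\omega_{n,h}=\nabla\bar r$ for $n<h$ and $\omega_{h,h}=\nabla V$. These fields have norm at most $\Lambda L_Q$. Up to the factor $\gamma^n$, the $n$-th term of (3.2) has mean
$$
\mathbb E[\dot s_n^\top\omega_{n,h}(s_n)]+\mathbb E[D_\theta\pi_\theta^\top\nabla_ar_n].
$$
The second part does not depend on $e$. Unrolling the recursion yields
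$$
\Delta_h^{\rm DR}=\Phi_h(e)-\Phi_h(0),\qquad
\Phi_h(e)=\sum_{n=1}^h\gamma^n\sum_{i=0}^{n-1}S_i^e\mathcal L_e^{n-1-i}\omega_{n,h}.\tag{A.2}
$$

Let $Pu=\mathbb E_\varsigma[(Gu)\circ F_\varsigma]$ be the Markov operator of the closed loop. For $u\in C^1_b$, the chain rule and (2.1) give
$$
\mathcal L^n\nabla u=\nabla P^nu,\qquad\|\mathcal L^n\nabla u\|_\infty\le\Lambda\|u\|_\infty/\sigma\quad(n\ge1).\tag{A.3}
$$
In particular, $\Phi_h(0)$ is bounded in $h$.

## B Proofs

### B.1 Proof of Proposition 4.1

For fixed $h$ the sampled gradient is bounded. Its mean under the model is therefore the derivative of the expected model return, with $Q$ held fixed. The bounded score lets us write this derivative as
$$
\mathbb E\hat\nabla_h^{\rm DP}=\sum_{n=0}^h\gamma^n\,\mathbb E_{\hat f}\Bigl[r_n(s_n,a_n)\sum_{i\le n}\nabla_\theta\log\pi_\theta(a_i\,|\,s_i)\Bigr].
$$
For $\hat f=f$, exchanging the sums and applying the Bellman equation gives (3.3).

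The Kullback–Leibler divergence between the real and model trajectories up to step $n$ is at most $n\epsilon^2/(2\sigma^2)$. By Pinsker's inequality, their total variation distance satisfies
$$
\mathrm{TV}\le\sqrt n\,\epsilon/(2\sigma).\tag{B.1}
$$
Thus the $n$-th term changes by at most $\gamma^n(n+1)^{3/2}\|r_n\|_\infty B_\theta\epsilon/\sigma$. Since $\gamma^h\|Q\|_\infty\le r_{\rm m}\sum_{n\ge h}\gamma^n$,
$$
\|\Delta_h^{\rm DP}\|\le\frac{B_\theta r_{\rm m}\epsilon}{\sigma}\sum_{n\ge0}\gamma^n(n+1)^{3/2}.
$$
We have $\sum_n\gamma^n(n+1)=H^2$ and $\sum_n\gamma^n(n+1)^2\le2H^3$. The Cauchy–Schwarz inequality completes the proof. ∎

### B.2 Proof of Proposition 4.2

By (A.1) and telescoping,
$$
\|S_i^e\mathcal L_e^m-S_i^0\mathcal L^m\|\le L_\theta\epsilon(m+1)\bigl((1+\epsilon)\Lambda\bigr)^{m+1}.
$$
Substituting into (A.2) proves (a).

For (b), Lemma B.1 below gives $\|\mathcal L^m\|\le K(m+1)k^m$. Expand $\mathcal L_e^m$ according to the number $j$ of factors $\mathcal L_e-\mathcal L$. The power series of $(1-t)^{-2(j+1)}$ shows that
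$$
\sum_{m_0+\dots+m_j=m-j}\ \prod_{l=0}^j(m_l+1)=\binom{m+j+1}{2j+1}\le\frac{(m+1)^{2j+1}}{(2j+1)!}.
$$
Using $\tau^2=\Lambda K\epsilon$, we obtain
$$
\|\mathcal L_e^m-\mathcal L^m\|\le Kk^m\sum_{j\ge1}\frac{\tau^{2j}(m+1)^{2j+1}}{(2j+1)!}
\le\Lambda K^2\epsilon(m+1)^3k^m\exp(\tau(m+1)).
$$
Together with (A.1), this gives
$$
\|S_i^e\mathcal L_e^m-S_i^0\mathcal L^m\|\le3L_\theta\Lambda^2K^2\epsilon(m+1)^3\bigl(k\exp(\tau)\bigr)^{m+1}.
$$
Substituting into (A.2) proves (b). ∎

**Lemma B.1 (Planar Bound).** If $d=2$ and the multiplicity is at most $k$, then $\|\mathcal L^n\|\le K(n+1)k^n$ for all $n\ge0$. If $d=1$, this holds with $k=1$.

*Proof.* Let $\mathbb B$ be the closed ball of radius $R$ about the origin. Write $\mathcal L=\mathcal MG$, where $\mathcal MX=\mathbb E_\varsigma[DF_\varsigma^\top(X\circ F_\varsigma)]$. Then $\|\mathcal MX\|_\infty\le\Lambda\sup_{\mathbb B}\|X\|$. Take $\|\omega\|_\infty\le1$ and set $X_n=G\mathcal L^n\omega$. These fields are smooth with bounded derivatives, and $X_{n+1}=G\mathcal MX_n$.

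**Step 1: Bound the curl.** Let $d=2$ and $c_n=\operatorname{curl}X_n$. By (2.1), $|c_0|\le2/\sigma$. The chain rule gives
$$
\operatorname{curl}\bigl(DF_\varsigma^\top(X_n\circ F_\varsigma)\bigr)=(\det DF_\varsigma)(c_n\circ F_\varsigma).
$$
This field and its curl are both bounded, so the curl commutes with $G$. Hence
$$
c_{n+1}=G\,\mathbb E_\varsigma\bigl[(\det DF_\varsigma)(c_n\circ F_\varsigma)\bigr].
$$
By the area formula and the multiplicity assumption,
$$
\int_{\mathbb R^2}|\det DF_\varsigma|\,|c_n\circ F_\varsigma|\le k\int_{\mathbb B}|c_n|.
$$
The operator $G$ is a contraction on $L^1$, and it maps $L^1$ to $L^\infty$ with norm $1/(2\pi\sigma^2)$. The first fact gives $\int_{\mathbb B}|c_n|\le2\pi k^nR^2/\sigma$. The second then gives $\|c_n\|_\infty\le2k^nR^2/\sigma^3$, which also holds for $n=0$ because $R\ge\sigma$.

**Step 2: Bound the gradient part.** Let $u_n(s)=\int_0^1X_n(ts)\cdot s\,dt$. Differentiating, we find $X_n=\nabla u_n+Y_n$, where for $s=(x,y)$
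$$
Y_n(s)=(-y,x)\int_0^1t\,c_n(ts)\,dt.
$$
Therefore $\sup_{\mathbb B}\|Y_n\|\le\kappa_n:=k^n(R/\sigma)^3$. If $d=1$, then $Y_n=0$, and the rest of the proof applies with $k=1$.

Put $v_n=G\,\mathbb E_\varsigma[u_n\circ F_\varsigma]$. Then
$$
X_{n+1}=\nabla v_n+G\mathcal MY_n.\tag{B.2}
$$
Let $o_n=\max_{\mathbb B}u_n-\min_{\mathbb B}u_n$, so $o_0\le2R$. The function $v_n$ averages values of $u_n$ on $\mathbb B$, so its oscillation is at most $o_n$. Integrating (B.2) along rays gives $o_{n+1}\le o_n+2R\Lambda\kappa_n$. Hence $o_n\le2R\Lambda(n+1)\kappa_n$.

Subtract the midpoint of the range of $u_n$ on $\mathbb B$ and apply (2.1) in (B.2). This gives
$$
\|X_{n+1}\|_\infty\le\frac{o_n}{2\sigma}+\Lambda\kappa_n\le\Lambda(n+2)k^n(R/\sigma)^4.
$$
The lemma follows from $\|X_0\|_\infty\le1$ and $\mathcal L^{n+1}\omega=\mathcal MX_n$. ∎

### B.3 Proof of Proposition 4.3

We begin with two lemmas on the planar system (6.1). They do not require $\chi$ to be periodic. With $w=x+\theta+\varsigma$, define operators on scalar functions by
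$$
\begin{aligned}
\mathsf A\phi(x,y)&=\lambda_1\mathbb E\bigl[\chi(w)\,G\phi\bigl(T(w),\chi(w)g(y)\bigr)\bigr],\\
\mathsf B\phi(x,y)&=\mathbb E\bigl[\chi'(w)g(y)\,G\phi\bigl(T(w),\chi(w)g(y)\bigr)\bigr],\\
\mathsf C\phi(x,y)&=g'(y)\,\mathsf A\phi(x,y)/\lambda_1.
\end{aligned}
$$
Note that $\|\mathsf C\|\le\rho$.

Let $\mathcal K$ be the cone of bounded measurable functions that are odd in $y$ and nonnegative for $y\ge0$. The $\mathcal N(0,\sigma^2)$ density $\varphi_\sigma$ satisfies $\varphi_\sigma(y-v)\ge\varphi_\sigma(y+v)$ for $y,v\ge0$, so $G$ preserves $\mathcal K$. When $\phi$ is odd in $y$, both occurrences of $\chi$ in $\mathsf A\phi$ can be replaced by $|\chi|$. Hence $\mathsf A$ and $\mathsf C$ preserve $\mathcal K$. Put
$$
\psi_0(y)=y\exp(-y^2/2),\qquad\mathsf E_m=\sum_{j=0}^{m-1}\mathsf A^{m-j}\mathsf C^j.
$$
Let $\psi_{n,h}=\psi_0$ for $n<h$, and $\psi_{h,h}=\sum_{l\ge0}\gamma^l\mathsf C^l\psi_0$.

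**Lemma B.2 (Exact Bias).** For the system (6.1) and $e=\alpha e_*$,
$$
\Delta_h^{\rm DR}=-\alpha\sum_{n=1}^h\gamma^n\sum_{i=0}^{n-1}\mathbb E\bigl[(\mathsf E_{n-i}\psi_{n,h})(s_i)\bigr].\tag{B.3}
$$
For $m\ge1$, both $\mathsf A^m\psi_0$ and $\mathsf E_m\psi_{n,h}-\mathsf A^m\psi_0$ lie in $\mathcal K$.

*Proof.* We have $\hat F_\varsigma=(T(w),\chi(w)g(y)+\alpha T(w))$, so
$$
\mathcal L_e(\phi,\psi)=(\mathsf A\phi+\mathsf B\psi+\alpha\mathsf A\psi,\ \mathsf C\psi).\tag{B.4}
$$
Thus the first component of $(\mathcal L_e^m-\mathcal L^m)(\phi,\psi)$ is $\alpha\mathsf E_m\psi$. Since $\partial_\theta\hat F_\varsigma=\partial_x\hat F_\varsigma$, the number $S_i^e\omega$ is the mean of the first component of $\mathcal L_e\omega$ at $s_i$.

Next, $\nabla\bar r=(0,-\psi_0)$, and $\nabla V=\sum_l\gamma^l\mathcal L^l\nabla\bar r$ by (A.3). So the second component of $\omega_{n,h}$ is $-\psi_{n,h}$, and (A.2) becomes (B.3). The last claim holds because $\psi_0\in\mathcal K$ and both $\mathsf A$ and $\mathsf C$ preserve $\mathcal K$. ∎

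**Lemma B.3 (Growth).** Let $\mathcal I$ be an interval whose interior contains the closure of the range of $T$. Suppose that $\mathbb P(|\chi(x+\theta+\varsigma)|=1)\ge p$ for all $x\in\mathcal I$, and let $0<\lambda_0<p\rho\lambda_1$. For every sufficiently small $\sigma$ there is $c_1>0$ such that
$$
\mathsf A^m\psi_0(x,1)\ge c_1\lambda_0^m\qquad(x\in\mathcal I,\ m\ge1).
$$

*Proof.* Let $\psi_1$ be the odd function equal to $\min\{y,\sqrt\sigma\}$ for $y\ge0$. The derivative of $G\psi_1$ at $v$ is $\mathbb P(|v+\sigma\xi|\le\sqrt\sigma)$, with $\xi$ scalar. Thus $G\psi_1$ is increasing and concave on $[0,\infty)$. It vanishes at $0$ and is at least $\sqrt\sigma-\sigma$ at $\sqrt\sigma$. The function $g$ is also increasing and concave there, with $g(y)\le y$. For $y\ge0$ it follows that
$$
G\psi_1(y)\ge(1-\sqrt\sigma)\psi_1(y),\qquad
\psi_1(g(y))\ge\frac{g(\sqrt\sigma)}{\sqrt\sigma}\psi_1(y).
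$$

Let $\phi_1(x,y)=\mathbf 1_{\mathcal I}(x)\psi_1(y)$ and $p_\sigma=\inf_w\mathbb P(T(w)+\sigma\xi\in\mathcal I)$. Restricting the expectation in $\mathsf A$ to the event $|\chi(w)|=1$ gives, for $y\ge0$,
$$
\mathsf A\phi_1\ge\lambda_1p\,p_\sigma(1-\sqrt\sigma)\frac{g(\sqrt\sigma)}{\sqrt\sigma}\,\phi_1.
$$
The factor tends to $p\rho\lambda_1$ as $\sigma\to0$, so it exceeds $\lambda_0$ for small $\sigma$.

Finally,
$$
G\psi_0(v)=(1+\sigma^2)^{-3/2}\,v\exp\bigl(-v^2/(2+2\sigma^2)\bigr),
$$
and $g$ is bounded. Hence $\mathsf A\psi_0$ dominates a positive multiple of $\phi_1$ on $y\ge0$. Applying $\mathsf A^{m-1}$ proves the lemma. ∎

*Proof of Proposition 4.3.* Choose $\lambda<\lambda_0<\lambda_1<\Lambda$, and then $p,\rho<1$ with $p\rho\lambda_1>\lambda_0$. Choose $\chi$, $\varsigma$ and $b$ as in Section 6 for the periodic system. Choose $\sigma$ by Lemma B.3 with $\mathcal I=\mathbb R$. The parameter $\delta$ is chosen last. Implicit constants below do not depend on $\delta$, $\theta$, $e$ or $h$.

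**Step 1: Find the leading eigenvalue at $\delta=0$.** Let $\mathcal L_*$ be the operator $\mathcal L$ for $f_0$. Since $w\bmod1$ is uniform, $\mathcal L_*$ does not depend on $\theta$. Its range consists of fields $(\phi(y),\psi(y),0,\dots,0)$, on which it acts by (B.4) with $\alpha=0$.

The law of $\chi(w)$ is symmetric, so $\mathsf A$ annihilates even functions of $y$. It maps odd functions to odd functions. Let $\mathcal X_1$ be the closed invariant subspace of fields $(\phi(y),0,\dots,0)$ with $\phi$ odd. Since $\|\mathsf C\|\le\rho$,
$$
\operatorname{dist}(\mathcal L_*^n\omega,\mathcal X_1)=O(\rho^n)\|\omega\|_\infty.
$$
The operator induced on $\mathcal X/\mathcal X_1$ thus has spectral radius at most $\rho$. Outside the disc of radius $\rho$, the spectrum of $\mathcal L_*$, with algebraic multiplicities, is that of $\mathsf A$ on odd functions of $y$.

On these functions $\mathsf A=\mathsf U\mathsf Z$, where $\mathsf Z$ maps into $C[0,\rho b]$ and
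$$
\mathsf Z\phi(v)=\frac{G\phi(v)}v,\qquad
\mathsf Uu(y)=\lambda_1g(y)\,\mathbb E\bigl[\chi(w)^2\,u(|\chi(w)g(y)|)\bigr].
$$
The operator $\mathsf Z$ integrates over $y>0$ against the kernel
$$
2\varphi_\sigma(y)\exp\bigl(-v^2/(2\sigma^2)\bigr)\,\frac{\sinh(vy/\sigma^2)}{v},
$$
extended continuously to $v=0$. This kernel is strictly positive and depends continuously on $v$ in $L^1(dy)$. So $\mathsf Z$ is compact.

If $u\ge0$ is nonzero, then $u(g(y))>0$ for some $y>0$. Since $|\chi(w)|=1$ with positive probability, $\mathsf Uu(y)>0$, and hence $\mathsf Z\mathsf Uu>0$ everywhere.

We now use the Krein–Rutman theorem (Deimling, 1985, Theorem 19.3). It states that if a compact operator on $C[0,\rho b]$ sends every nonzero nonnegative function to a strictly positive one, then its spectral radius is a positive, algebraically simple eigenvalue with a strictly positive eigenfunction, and all other eigenvalues have smaller modulus. Let $\lambda_*$ and $u_*$ be this eigenvalue and eigenfunction for $\mathsf Z\mathsf U$.

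The operators $\mathsf U\mathsf Z$ and $\mathsf Z\mathsf U$ have the same nonzero eigenvalues with the same multiplicities. Lemma B.3 gives $\lambda_*\ge\lambda_0$. Therefore $\lambda_*$ is a simple, strictly dominant eigenvalue of $\mathcal L_*$. Moreover $\mathsf Z\psi_0$ dominates a positive multiple of $u_*$, so for some $c_2>0$,
$$
\mathsf A^h\psi_0(1)=\mathsf U(\mathsf Z\mathsf U)^{h-1}\mathsf Z\psi_0(1)\ge c_2\lambda_*^h\qquad(h\ge1).\tag{B.5}
$$

**Step 2: Expand the bias.** Choose $\lambda<\lambda_2<\lambda_3<\lambda_*$ so that the rest of the spectrum of $\mathcal L_*$ lies in the open disc of radius $\lambda_2$. Allow $e$ to be complex-valued in the affine expressions for $\mathcal L_e$ and $S_i^e$. By (2.1),
$$
\|\mathcal L_e-\mathcal L_*\|=O(\delta+\|e\|_{C^1}).
$$

Operators near $\mathcal L_*$ have uniformly bounded resolvents on the circle of radius $\lambda_2$ about $0$ and on the circle of radius $\lambda_*-\lambda_3$ about $\lambda_*$. We integrate over these circles, as in the standard perturbation theory of a simple eigenvalue (Kato, 1976, §IV.3 and §VII.1). This gives $\epsilon_1>0$ such that, whenever $\delta,\|e\|_{C^1}\le\epsilon_1$,
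$$
\mathcal L_e^m=\lambda_e^m\Pi_e+O(\lambda_2^m),\qquad|\lambda_e-\lambda_*|<\lambda_*-\lambda_3.
$$
The eigenvalue $\lambda_e$ and its rank-one projection $\Pi_e$ are bounded, holomorphic and Lipschitz functions of the operator. For real $e$, the eigenvalue is real and exceeds $\lambda_3$.

Define
$$
\Sigma_e=\sum_{i\ge0}\lambda_e^{-i-1}S_i^e\Pi_e,\qquad
\Psi(e)=\Sigma_e\Bigl(\nabla V+\frac{\nabla\bar r}{\gamma\lambda_e-1}\Bigr).
$$
The $S_i^e$ are uniformly bounded and $\lambda_2>1$, so
$$
\sum_{i<n}S_i^e\mathcal L_e^{n-1-i}=\lambda_e^n\Sigma_e+O(\lambda_2^n).
$$
Summing over $n$ in (A.2), and using $\gamma\lambda_2>1$, we get
$$
\Phi_h(e)=(\gamma\lambda_e)^h\Psi(e)+\mathcal R_h(e),\qquad\mathcal R_h(e)=O((\gamma\lambda_2)^h).
$$
Both $\Psi$ and $\mathcal R_h$ are holomorphic in $e$, and $\Psi$ is bounded. Since $\Phi_h(0)$ is bounded in $h$ by (A.3), we must have $\Psi(0)=0$. Hence
$$
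\Delta_h^{\rm DR}=(\gamma\lambda_e)^h\Psi(e)+\mathcal R_h(e)-\mathcal R_h(0).
$$
Let $\ell_\theta=D\Psi(0)$. For $\epsilon\le\epsilon_1/2$, Cauchy's estimates on the complex line through $e$ give
$$
\|\ell_\theta\|=O(1),\qquad\Psi(e)=\ell_\theta(e)+O(\epsilon^2),\qquad
\mathcal R_h(e)-\mathcal R_h(0)=O(\epsilon(\gamma\lambda_2)^h).
$$
This proves (b) with $q=\lambda_2/\lambda_3$.

**Step 3: Show that the coefficient is negative at $\delta=0$.** At $\delta=0$ the first two coordinates follow (6.1), so Lemma B.2 applies to $e=\alpha e_*$. The functions $\mathsf E_m\psi_{n,h}$ are odd and depend only on $y$.

For $i\ge1$ the coordinate $y_i$ has a symmetric law, because $\chi(w_{i-1})$ is symmetric and independent of $s_{i-1}$. So only the terms with $i=0$ remain in (B.3), and they all have the same sign. Keeping the term $n=h$ and using (B.5), we find for $\alpha>0$
$$
\Delta_h^{\rm DR}\le-c_2\alpha(\gamma\lambda_*)^h.
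$$
By (B.4), $\mathcal L_e$ agrees with $\mathcal L_*$ on $\mathcal X_1$, so $\lambda_e=\lambda_*$. In (4.1), let $h\to\infty$, divide by $\alpha$, and let $\alpha\downarrow0$. This gives $\ell_\theta(e_*)\le-c_2$.

**Step 4: Pass to $\delta>0$.** We compare the systems $f_\delta$ and $f_0$ at the same $e$. By (B.1), the laws of $s_i$ differ by $O(i\delta)$ in total variation, and the functions $V$ differ uniformly by $O(\delta)$. By (2.1), the operators $S_i^e$ then differ by $O((i+1)\delta)$, while $\mathcal L_e$, $\nabla Q$ and $\nabla V$ differ by $O(\delta)$.

It follows that $\lambda_e$, $\Pi_e$, $\Sigma_e$ and $\Psi(e)$ change by $O(\delta)$, uniformly for $\|e\|_{C^1}\le\epsilon_1$. By Cauchy's estimate, $\ell_\theta$ changes by $O(\delta)$ in norm. The direction $e_*$ also changes by $O(\delta)$. Hence $\ell_\theta(e_*)\le-c_2/2$ for small $\delta$, which proves (c).

For (a), write the $i$-th expectation in (3.3) in its pathwise form $\mathbb E[\partial_\theta\pi_\theta\,\partial_aQ]$. At $\delta=0$,
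$$
Q=\exp(-y^2/2)+\tanh(w-x)+\gamma(GV)\circ f_0.
$$
The last term is periodic in $w$, so its $w$-derivative has mean zero. Conditional on any state, the expectation therefore equals $\mathbb E\operatorname{sech}^2(\theta+\varsigma)$, which is bounded below by a positive constant on $[-1,1]$. For $\delta>0$ it changes by $O(\delta)$. Fixing a small $\delta>0$ gives the lower bounds in (a). The upper bounds were noted after (3.3). ∎

For the extension stated after the proposition, let $\nu$ be the normalized discounted state visitation and $\beta\in[0,1]$. The distribution $\beta\nu+(1-\beta)\zeta$ equals $(1-\beta\gamma)\zeta$ plus a nonnegative combination of the laws of $s_1,s_2,\dots$. In Step 3 these laws are symmetric in $y$, so $c_2$ is multiplied by $1-\beta\gamma\ge1-\gamma$. In Step 4 the start distribution changes by $O(\delta)$ in total variation. The rest of the proof is the same.

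### B.4 Proofs of Corollaries 4.5 and 4.7

*Proof of Corollary 4.5.* For small $\alpha$, Propositions 4.1 and 4.3(a) give $\mathbb E\hat\nabla_h^{\rm DP}\ge c/2$. For small $\alpha$ and large $C'$, Proposition 4.3 gives
$$
\mathbb E\hat\nabla_h^{\rm DR}\le C-\tfrac12c\alpha(\gamma\lambda)^h\le-1.
$$
Both bounds hold for all $\theta\in[-1,1]$.

Let $Z_t$ be the RP-DR estimate at iteration $t$. It is bounded because $h$ is fixed. Hence the martingale $M_t=\sum_{j<t}\eta_j(Z_j-\mathbb E[Z_j\,|\,\theta_j])$ converges almost surely. The projected update satisfies $\theta_{t+1}+1\le\max\{0,\theta_t+1+\eta_tZ_t\}$. By induction, for $t\ge t_0$,
$$
\theta_t+1\le\max\Bigl\{2+\sum_{j=t_0}^{t-1}\eta_jZ_j,\ \max_{t_0\le i\le t}\sum_{j=i}^{t-1}\eta_jZ_j\Bigr\}.
$$
The first entry tends to $-\infty$. The second is at most $\sup_{i,t\ge t_0}|M_t-M_i|$, which tends to $0$ as $t_0\to\infty$. Thus $\theta_t\to-1$.

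The same argument applied to $1-\theta_t$ gives $\theta_t\to1$ for RP-DP. Since $J$ is strictly increasing, these limits are its minimizer and maximizer. ∎

*Proof of Corollary 4.7.* Let $f_j$ be the value of $f$ at the $j$-th training input. With probability tending to one, the least-squares solution satisfies
$$
W-I_d=\sigma\Bigl(\sum_j\xi_jf_j^\top\Bigr)\Bigl(\sum_jf_jf_j^\top\Bigr)^{-1}.
$$
So $\sqrt n(W-I_d)$ converges in law to a nondegenerate centered Gaussian matrix. The error $e=(W-I_d)f$ has size $O_{\mathbb P}(n^{-1/2})$, and Proposition 4.1 gives the claim for RP-DP.

The linear functional $W'\mapsto\ell_\theta(W'f)$ is nonzero by Proposition 4.3(c). Since $h_n\to\infty$, (4.1) shows that $\sqrt n(\gamma\lambda_e)^{-h}\Delta_h^{\rm DR}$ converges in law to a centered normal variable of positive variance. Finally, $(\gamma\lambda_e)^h/\sqrt n\ge(\gamma\lambda)^h/\sqrt n\to\infty$, while $m_h$ is bounded and $J'(\theta)>0$. Both claims for RP-DR follow. ∎

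### B.5 Proof of Proposition 4.8

The upper bounds follow from Proposition 4.2 by letting $\epsilon\downarrow0$. The bound $\Gamma\ge1$ holds by definition. For $d\ge3$ and $\gamma\Lambda>1$, apply Proposition 4.3 with $e=\alpha e_*$ for small $\alpha$. It gives $\Gamma\ge\gamma\lambda$, and $\lambda$ can be taken arbitrarily close to $\Lambda$.

It remains to treat $d=2$ and $k\ge2$. If $k=\infty$, replace it by an integer larger than $\Lambda$. Fix $1<\lambda_0<\lambda_1<\min\{k,\Lambda\}$ and $p,\rho<1$ with $p\rho\lambda_1>\lambda_0$. We use the system (6.1) at $\theta=0$.

**Step 1: Choose a map with $k$ branches.** Let $T_0$ be the zigzag on $[-1,1]$ with $k$ pieces of equal length, alternating slopes $\pm\lambda_1$, and range $[-\lambda_1/k,\lambda_1/k]$. Extend it continuously by constants. Let $T$ be its convolution with an even smooth probability density that is positive exactly on $(-t,t)$, where $t<1/k$. Put $\chi=T'/\lambda_1$.

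The set $\{\chi\ne0\}$ consists of $k$ open intervals. The map $(w,y)\mapsto(T(w),\chi(w)g(y))$ is injective over each of them, and it sends $\{\chi=0\}$ into a line. So the multiplicity is at most $k$.

Take $\mathcal I=[-x_*,x_*]$ with $\lambda_1/k<x_*<1$. Let $\varsigma$ be a centered logistic variable, scaled so that $\mathbb P(|\varsigma|\ge1-x_*)\le(1-p)/2$. Its density and score are bounded.

On $[-1,1]$ we have $|\chi|=1$ except within distance $t$ of the $k+1$ breakpoints. For small $t$, therefore, $\mathbb P(|\chi(x+\varsigma)|=1)\ge p$ for all $x\in\mathcal I$. Choose $b$ as in Section 6.1 and then $\sigma$ by Lemma B.3.

**Step 2: Isolate the first action.** Let $\zeta$ be the point mass at $(0,1)$, and let $\zeta'$ be the resulting law of $s_1$. Write $\Delta_h(\zeta)$ and $\Delta_h(\zeta')$ for the RP-DR biases under these initial distributions, with $e=\alpha e_*$ and $\alpha>0$. The terms with $i\ge1$ in (B.3) sum to $\gamma\Delta_{h-1}(\zeta')$. By Lemmas B.2 and B.3,
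$$
\Delta_h(\zeta)-\gamma\Delta_{h-1}(\zeta')=-\alpha\sum_{n=1}^h\gamma^n(\mathsf E_n\psi_{n,h})(0,1)\le-c_1\alpha(\gamma\lambda_0)^h.
$$
Hence $\limsup_h|\Delta_h|^{1/h}\ge\gamma\lambda_0$ for at least one of the two initial distributions. Since (B.3) is linear in $\alpha$, the same distribution works for every $\alpha>0$. For that instance $\Gamma\ge\gamma\lambda_0$. Letting $\lambda_0\uparrow\min\{k,\Lambda\}$ completes the proof. ∎
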